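# The Exact Factor of the Primal-Dual Method for the Strong Connectivity Problem

Claude

*Autonomous unpublished manuscript*

The *strong connectivity problem* asks for a cheapest strongly connected spanning subgraph of a directed graph with nonnegative arc costs. Melkonian and Tardos proved that their primal-dual algorithm for this problem has approximation factor 3, and conjectured that the true factor on $n$ nodes is $2-2/n$. We improve the guarantee to $5/2-3/n$. We also give instances with ratio arbitrarily close to $5/2-5/(n+1)$ for every odd $n\ge5$, so the conjecture is false. No other choice of violated sets or growth rates gives a constant below $5/2$, as long as the choice depends only on the graph and the arcs already bought. Finally, a rooted version of the algorithm achieves $5/2$ for covering any crossing family. These results concern the primal-dual method with a single dual solution and reverse deletion. They do not improve the factor, slightly below 2, that is known by other methods.

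(*Networks-Graphs; Integer Programming; Analysis of Algorithms*)

---

## 1. Introduction

Let $G=(V,E)$ be a directed graph with $n\ge 2$ nodes and arc costs $c_e\ge0$. Let $\mathcal F$ be a family of nonempty proper subsets of $V$, and write $\delta^+(S)$ for the set of arcs leaving $S$. We study the following integer program, which we assume to be feasible:

$$
(IP)\qquad \min \sum_{e\in E}c_ex_e\quad\text{s.t.}\quad \sum_{e\in\delta^+(S)}x_e\ge1\ \ (S\in\mathcal F),\qquad x_e\in\{0,1\}\ \ (e\in E).
$$

When $\mathcal F$ contains all nonempty proper subsets, this is the *strong connectivity problem*. Two sets $S,T$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty. A family is *crossing* if it contains the intersection and the union of any two members that cross. Strong connectivity is one example. Raising the arc connectivity of a given digraph by one is another.

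The primal-dual method is a standard tool for undirected network design (Agrawal et al. 1995, Goemans and Williamson 1995, Williamson et al. 1995). It grows one dual solution, buys arcs as they become tight, and finally deletes redundant arcs in reverse order. Its limits are still being studied. For 2-edge-connectivity, Danciu and Ibrahimpur (2026) recently lowered the primal-dual guarantee from 3 to $\sqrt3+1$ by raising additional sets at a slower rate.

Melkonian and Tardos (2005) brought the method to the strong connectivity problem and proved a factor of 3. To our knowledge this has remained the best guarantee for the method. They showed that their proof technique cannot give less than $5/2$, but conjectured that the algorithm itself achieves $2-2/n$. They also asked how to choose the violated sets for higher connectivity.

Smaller factors are known by other means. The branchings algorithm of Frederickson and JáJá (1981) combines two separately computed optimal branchings (Edmonds 1967) and has factor 2. Two runs of the algorithm of Frank (1979) give the same factor for crossing families. Hajiaghayi and Yun (2026) obtained $2-2^{-3\cdot10^{11}}$ for strong connectivity by LP rounding. We do not improve these bounds. Our subject is the power of the primal-dual method, for which we prove the following.

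- The algorithm of Melkonian and Tardos has factor at most $5/2-3/n$. The conjectured factor $2-2/n$ holds when the zero-cost arcs form a weakly connected spanning subgraph (Theorem 1).
- In general the conjecture fails, already for $n=5$, and the constant $5/2$ is exact (Theorem 3).
- No rule that chooses the violated sets and their rates from the graph and the current arc set alone has a constant factor below $5/2$ (Theorem 4). Thus the kind of change that helps for 2-edge-connectivity cannot help here.
- A rooted version of the rule has factor $5/2$ for every crossing family, in particular for raising arc connectivity by one (Theorem 5).

Section 2 recalls the method. Section 3 gives the new guarantee and the matching examples. Section 4 treats other rules, Section 5 treats crossing families, and Section 6 lists open problems.

## 2. Primal-Dual Algorithm

### 2.1 General Primal-Dual Technique

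The dual of the linear relaxation of $(IP)$ is

$$
\max\sum_{S\in\mathcal F}y_S\quad\text{s.t.}\quad \sum_{S:\,e\in\delta^+(S)}y_S\le c_e\ \ (e\in E),\qquad y\ge0 .
$$

We write $c(y)=\sum_S y_S$ and let $OPT$ be the optimum of $(IP)$. Every feasible $y$ has $c(y)\le OPT$. An arc is *tight* if its dual constraint holds with equality.

A set $S\in\mathcal F$ is *violated* by $A\subseteq E$ if no arc of $A$ leaves it, and $A$ is *feasible* if it violates no set. A *rule* assigns to every infeasible $A$ rates $z_S\ge0$ on the violated sets, not all zero. The rates may depend on $G$, $\mathcal F$ and $A$, but not otherwise on the costs.

**Algorithm 2.1** Primal-Dual

1. Set $y\leftarrow0$ and $A\leftarrow\emptyset$.
2. While $A$ is infeasible:
   - obtain the rates $z$ from the rule;
   - increase each $y_S$ at rate $z_S$ until an arc outside $A$ is tight (there is no increase if such an arc is tight already);
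   - add one such arc to $A$, breaking ties arbitrarily.
3. Examine the arcs of $A$ in reverse order of addition, and delete each arc whose removal leaves $A$ feasible.
4. Return the remaining set $A_f$.

An arc of $A$ leaves no violated set. Hence it stays tight, and $y$ stays feasible.

**Definition 1** *A set $B$ is an augmentation of $A$ if $A\cup B$ is feasible. It is a minimal augmentation if no proper subset of $B$ is an augmentation.*

The next lemma is the standard analysis of Goemans and Williamson (1995).

**Lemma 1** *Suppose that in every iteration that increases $y$, every minimal augmentation $B$ of the current $A$ satisfies*

$$\sum_S z_S\,|\delta^+(S)\cap B|\le\alpha\sum_S z_S .$$

*Then $c(A_f)\le\alpha\, c(y)\le\alpha\, OPT$.*

**Proof:** Fix an iteration with current set $A$, and let $B=A_f\setminus A$. When step 3 examined an arc $e\in B$, all of $A\cup B$ was still present, and $e$ was kept. So $B$ is a minimal augmentation of $A$.

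All arcs of $A_f$ are tight, so $c(A_f)=\sum_S y_S|\delta^+(S)\cap A_f|$. During our iteration the right-hand side grows at rate $\sum_S z_S|\delta^+(S)\cap B|$, while $c(y)$ grows at rate $\sum_S z_S$. Summing over the iterations proves the lemma. □

### 2.2 The Rule of Melkonian and Tardos

Consider the strong connectivity problem. The strong components of $(V,A)$ are called *cells*. A cell is a *source* if no $A$-arc enters it, a *sink* if no $A$-arc leaves it, and *isolated* if it is both. The rule gives rate one to every sink and to the complement of every source.

The two sums in Lemma 1 are then

$$
\Lambda_A^B=\sum_{C\text{ sink}}|\delta^+(C)\cap B|+\sum_{C\text{ source}}|\delta^+(V\setminus C)\cap B|,\qquad \rho_A=\#\text{sinks}+\#\text{sources}.
$$

If there are exactly two cells, these expressions count every raised set twice, which does not affect their ratio.

## 3. Approximation Guarantee for the Primal-Dual

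**Theorem 1** *For the strong connectivity problem, Algorithm 2.1 with the rule of Section 2.2 satisfies*

$$c(A_f)\le\Big(\frac52-\frac3n\Big)c(y)\le\Big(\frac52-\frac3n\Big)OPT .$$

*If the zero-cost arcs form a weakly connected graph on $V$, then $c(A_f)\le(2-2/n)\,c(y)$.*

This follows from a sharper count. Let $i$ be the number of isolated cells. Let $q$ be the number of weak components of $(V,A)$ that contain at least two cells.

**Theorem 2** *For every infeasible $A$ and every minimal augmentation $B$ of $A$,*

$$
\Lambda_A^B\le 2\rho_A+q-4\quad\text{if } i\ge1,\qquad\qquad \Lambda_A^B\le 2\rho_A+q-3\quad\text{if } i=0 .
$$

**Outline of the proof**

We grow a strongly connected set of cells, as in an ear decomposition. Whenever possible we leave or re-enter this set along $A$-arcs, which contribute nothing to $\Lambda_A^B$. Each new source and each new sink then pays at most two. One extra unit is needed only when we enter a new weak component. Section 3.1 describes the steps, and Section 3.2 adds them up.

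### 3.1 Growing a Strongly Connected Set

Contract every cell to a node and discard loops. Call the resulting node set $N$. The arcs of $A$ now form an acyclic graph. By minimality, no arc of $B$ was discarded. The graph $(N,A\cup B)$ is strongly connected, and all paths below are simple paths in it.

For a node $v$ and an arc $e$, put

$$\rho(v)=[v\text{ is a source}]+[v\text{ is a sink}],\qquad w(e)=[\text{tail of }e\text{ is a sink}]+[\text{head of }e\text{ is a source}],$$

and extend both additively to sets. Then $\rho(N)=\rho_A$ and $w(B)=\Lambda_A^B$. A path $Q$ with set of interior nodes $Q^\circ$ satisfies

$$w(Q)\le 2+\rho(Q^\circ). \tag{1}$$

We maintain a nonempty set $S\subseteq N$ and a set $F\subseteq A\cup B$ such that the nodes of $S$ can all reach one another in $(N,A\cup F)$. A path *from* $S$ has only its first node in $S$, and a path *to* $S$ has only its last node in $S$. While $S\ne N$, we apply the first of the following steps that is possible. In each step, $U$ denotes the nonempty set of nodes added to $S$.

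- *Step 1: An $A$-arc leaves $S$.* Extend this arc to an $A$-path $P$ that ends at a sink $u$.

  If $u\in S$, add the nodes of $P$ to $S$ and leave $F$ unchanged.

  Otherwise take a path $Q$ from $u$ to $S$. Add $Q$ to $F$, and add the nodes of $P$ and $Q$ to $S$. Since $\rho(u)\ge1$, inequality (1) gives $w(Q)\le2\rho(U)$.

- *Step 2: An $A$-arc enters $S$.* This is Step 1 with all directions reversed.

- *Step 3: There is an isolated node $v\notin S$.* Take a path $Q_1$ from $S$ to $v$ and a path $Q_2$ from $v$ to $S$. Add their arcs to $F$ and their nodes to $S$. Since $\rho(v)=2$,
  $$w(Q_1)+w(Q_2)\le4+2\rho(U\setminus\{v\})=2\rho(U).$$

- *Step 4: None of the above applies.* Then $S$ is a union of weak components of $(N,A)$, and some weak component outside $S$ has at least two nodes. In it, choose an $A$-path $P$ from a source $v$ to a sink $u\ne v$. Note that $\rho(v)=\rho(u)=1$. Take a path $Q_2$ from $u$ to $S$.

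  If $v$ is not on $Q_2$, let $Q_1$ be a path from $S$ to $v$. If $v$ is on $Q_2$, then $u$ and $v$ reach each other in $P\cup Q_2$, and we let $Q_1$ be a path from $S$ to the set $\{u,v\}$. In both cases add $Q_1\cup Q_2$ to $F$, and add the nodes of $P$, $Q_1$ and $Q_2$ to $S$. This preserves the invariant.

  One of $Q_1,Q_2$ has neither $u$ nor $v$ in its interior, and the other has at most one of them. By (1),
  $$w(Q_1)+w(Q_2)\le5+2\rho(U\setminus\{u,v\})=2\rho(U)+1 .$$

Thus Steps 1–3 do not increase $w(F)-2\rho(S)$, and Step 4 increases it by at most one. Step 4 uses a weak component that is disjoint from $S$ before the step and meets $S$ afterwards. So it uses each component at most once.

### 3.2 Completing the Count

**Proof of Theorem 2:** When the process ends, $A\cup F$ is strongly connected. Since $B$ is minimal, $B\subseteq F$, and so $\Lambda_A^B\le w(F)$. It remains to choose the initial $S$ and $F$.

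If $i\ge1$, let $S$ consist of one isolated node and let $F=\emptyset$. Initially $w(F)-2\rho(S)=-4$, and Step 4 occurs at most $q$ times.

If $i=0$, take an $A$-path $P$ from a source $v$ to a sink $u\neq v$, and a path $Q$ from $u$ to $v$. Let $S$ consist of their nodes and let $F=Q$. By (1), $w(F)\le\rho(S)\le2\rho(S)-2$. One weak component already meets $S$, so Step 4 occurs at most $q-1$ times. □

**Proof of Theorem 1:** Each of the $q$ components contains a source and a different sink. Hence

$$2i+2q\le\rho_A\le n+i .$$

If $i=0$, Theorem 2 gives $\Lambda_A^B\le\frac52\rho_A-3\le(\frac52-\frac3n)\rho_A$.

If $i\ge1$, it gives $\Lambda_A^B\le\frac52\rho_A-(i+4)$. Moreover $3\rho_A/n\le3+3i/n\le i+4$. The last inequality is clear for $n\ge3$, and for $n=2$ it follows from $i\le2$. So the same bound holds, and Lemma 1 proves the first claim.

The algorithm adds all zero-cost arcs before it increases $y$. If these arcs are weakly connected on $V$, then $i=0$ and $q=1$ in every iteration that increases $y$. In that case $\Lambda_A^B\le2\rho_A-2\le(2-2/n)\rho_A$. □

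### 3.3 Bad Case Examples

Melkonian and Tardos (2005, Figure 6) give a configuration with $\Lambda_A^B=5k$ and $\rho_A=2k+2$ to show the limit of their proof technique. We show that it also limits the algorithm. We set the cost of each arc equal to the rate at which the dual pays for it, and add a cycle that just fails to become tight. Danciu and Ibrahimpur (2026) use the same device in their undirected examples.

**Theorem 3** *For every odd $n\ge5$ and every $\varepsilon>0$, there is an instance on $n$ nodes on which every execution of the algorithm of Theorem 1 has*

$$c(A_f)\ge\Big(\frac52-\frac5{n+1}-\varepsilon\Big)OPT .$$

**Proof:** Let $n=2k+1$, with nodes $h$ and $v_j,u_j$ for $1\le j\le k$. For a small $\eta>0$ the arcs are as follows.

| Arcs | Cost |
|---|---|
| $v_j\to u_j$ | $0$ |
| $v_j\to h$ | $1$ |
| $u_j\to v_j$ and $h\to v_j$ | $2$ |
| $u_j\to v_{j+1}$ for $j<k$, and $u_k\to h$ | $2+\eta$ |

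The algorithm first adds the zero-cost arcs. Now each $v_j$ is a source, each $u_j$ is a sink, and $h$ is isolated. After one unit of dual growth, the tight arcs are exactly those in the first three rows. They form a strongly connected graph, so $y$ never increases again.

These arcs are the two orientations of the edges of a tree, so none of them can be omitted. Hence $c(A_f)=5k$. On the other hand, the cycle $h\to v_1\to u_1\to v_2\to\dots\to u_k\to h$ costs $2k+2+k\eta$. As $\eta\to0$, the ratio of the two costs tends to

$$\frac{5k}{2k+2}=\frac52-\frac5{n+1}.\qquad □$$

For $n=5$ this limit is $5/3$, which exceeds the conjectured $8/5$. For odd $n\ge11$ it exceeds 2.

## 4. Other Rules for Choosing the Violated Sets

One might hope to do better by raising other sets, such as whole weak components, or by using unequal rates. The next theorem excludes all such changes.

**Theorem 4** *For every rule in the sense of Section 2.1 and every $\varepsilon>0$, there is an instance of the strong connectivity problem on which every execution of Algorithm 2.1 has $c(A_f)\ge(5/2-\varepsilon)\,OPT$.*

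We construct one set $A$ for which a random minimal augmentation is bad for all violated sets at once. We then choose the costs according to the rule.

### 4.1 A Random Minimal Augmentation

Let $k\ge2$ and $m=3k^3$. Let $A$ consist of $k$ disjoint directed paths $P_1,\dots,P_k$, each on $2m+1$ nodes, and let $G$ be the complete digraph on their nodes.

The path $P_j$ starts at $v_j$, ends at $u_j$, and has middle node $p_j$. Its *front* is the set of $m$ nodes before $p_j$, and its *back* is the set of $m$ nodes after $p_j$. A violated set meets each path in a final segment, possibly empty.

The $k$ arcs $u_j\to v_{j+1}$, with indices taken modulo $k$, form an augmentation of $A$. Call it $H$.

**Lemma 2** *There is a random minimal augmentation $B$ of $A$ such that every violated set $S$ satisfies*

$$\mathbb E\,|\delta^+(S)\cap B|\ \ge\ \tfrac52\,(1-1/k)^2\,|\delta^+(S)\cap H| .$$

**Proof:** With probability $1-1/k$ we take a *star*, and with probability $1/k$ a *zigzag*.

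For a star, choose a hub index $h$ and one of the two following types, uniformly and independently. For every $j\ne h$, take the three arcs

$$
\text{type I:}\quad u_j\to v_j,\ \ u_h\to p_j,\ \ u_j\to v_h;\qquad\qquad
\text{type II:}\quad u_j\to v_j,\ \ u_h\to v_j,\ \ p_j\to v_h .
$$

Together with $A$, these arcs form a strongly connected graph. In each triple, the second arc is the only one entering $P_j$ and the third is the only one leaving $P_j$. The first arc is the only one entering $v_j$ in type I, and the only one leaving $u_j$ in type II. So a star is a minimal augmentation.

For a zigzag, choose a uniformly random permutation $\pi$. List all nodes as follows, always reading fronts and backs in reverse path order.

1. List the back of $P_{\pi(1)}$, and then $p_{\pi(1)}$.
2. For $j=1,\dots,k-1$, alternate between the back of $P_{\pi(j+1)}$ and the front of $P_{\pi(j)}$, starting with the back. After these $2m$ nodes, list $p_{\pi(j+1)}$.
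3. List the front of $P_{\pi(k)}$.

Let $B$ be any minimal augmentation contained in the Hamiltonian cycle that follows this list. Every $A$-arc points backwards in the list. Hence an arc from a node to the next one in the list is the only available arc leaving an initial segment, and it must belong to $B$. In particular, for each $j<k$, the set $B$ has $m$ arcs from the back of $P_{\pi(j+1)}$ to the front of $P_{\pi(j)}$.

Now fix a violated set $S$.

- *Case 1: $S$ contains no middle node.* Then $S$ contains no $v_j$. Let $a$ be the number of nodes $u_j$ in $S$, so that $|\delta^+(S)\cap H|=a$.

  An arc of a star leaves $S$ exactly when its tail is one of these $a$ nodes. Each of the three kinds of arcs whose tail is $u_j$ or $u_h$ contributes $a(1-1/k)$ in expectation over $h$. Type I has three such kinds and type II has two. So a random star contributes $\frac52a(1-1/k)$.

- *Case 2: $S$ contains all middle nodes.* Then $S$ contains every $u_j$. Let $a$ be the number of nodes $v_j$ outside $S$, so that again $|\delta^+(S)\cap H|=a$.

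  An arc of a star leaves $S$ exactly when its head is one of these $a$ nodes. Type I has two kinds of arcs with head $v_j$ or $v_h$, and type II has three. So a random star again contributes $\frac52a(1-1/k)$.

- *Case 3: $p_a\in S$ and $p_b\notin S$ for some $a,b$.* Then $S$ contains the back of $P_a$ and is disjoint from the front of $P_b$.

  With probability $1/k$, the index $b$ immediately precedes $a$ in $\pi$. In that event at least $m$ arcs of the zigzag leave $S$. Thus
  $$\mathbb E\,|\delta^+(S)\cap B|\ge m/k^2=3k\ge3\,|\delta^+(S)\cap H| .$$

In Cases 1 and 2, multiplying by the probability $1-1/k$ of a star gives the claim. □

### 4.2 Choosing the Costs

**Proof of Theorem 4:** Let $z$ be the rates that the rule assigns to the set $A$ above. For an arc $e$, put $z(e)=\sum_{S:\,e\in\delta^+(S)}z_S$. We have $z(H)>0$, because $H$ leaves every violated set. Weighting the inequalities of Lemma 2 by $z_S$ and summing, we find a minimal augmentation $B$ with

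$$z(B)\ge\tfrac52(1-1/k)^2\,z(H).$$

For $\eta>0$, define

$$
c_e=\begin{cases}0,& e\in A,\\ z(e)+\eta,& e\in B,\\ z(e)+(|B|+1)\eta,&\text{otherwise.}\end{cases}
$$

The algorithm first adds exactly the arcs of $A$, and then raises $y$ at the rates $z$. No further arc becomes tight before $y=z$. At that moment the dual constraints of the arcs of $B$ have total slack $|B|\eta$.

Every set raised from then on is violated by $A$, so some arc of $B$ leaves it. Therefore $c(y)$ grows by at most $|B|\eta$ more, and no arc outside $A\cup B$ ever becomes tight.

It follows that $A_f\subseteq A\cup B$. By minimality $B\subseteq A_f$, and so $c(A_f)\ge z(B)$. Also $OPT\le c(H)\le z(H)+k(|B|+1)\eta$. Choosing $k$ large and then $\eta$ small proves the theorem. □

## 5. Extension to Crossing Families

Let $\mathcal F$ be a crossing family, and fix a root $r\in V$. We use the *rooted rule*, which gives rate one to

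- every minimal violated set that does not contain $r$, and
- every maximal violated set that contains $r$.

For strong connectivity, this is the rule of Section 2.2 with the cell of $r$ left out.

**Theorem 5** *For every crossing family, Algorithm 2.1 with the rooted rule satisfies $c(A_f)\le\frac52\,c(y)\le\frac52\,OPT$.*

By Theorem 4 the constant is best possible. The algorithm runs in polynomial time whenever the sets to be raised can be found in polynomial time.

For example, let $G_0$ be a $k$-arc-connected digraph on $V$, and let $\mathcal F$ consist of the nonempty proper sets left by exactly $k$ arcs of $G_0$. This family is crossing, and covering it makes $G_0$ $(k+1)$-arc-connected. The sets to be raised are found by maximum flow computations to and from $r$ in $G_0+A$.

**Outline of the proof**

Fix an infeasible $A$ and a minimal augmentation $B$. Let $\rho$ be the number of raised sets, and let $\Lambda$ be the sum of $|\delta^+(S)\cap B|$ over these sets. By Lemma 1 it is enough to prove $\Lambda\le\frac52\rho$. Following Williamson et al. (1995), we give each arc of $B$ a witness set and uncross the witnesses. We then count by induction on a tree formed by the witnesses and the raised sets.

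### 5.1 Witnesses and Cores

Every arc $e$ and all sets $S,T$ satisfy

$$[e\text{ leaves }S\cap T]+[e\text{ leaves }S\cup T]\le[e\text{ leaves }S]+[e\text{ leaves }T]. \tag{2}$$

Hence the violated sets form a crossing family. In particular, a minimal or maximal violated set crosses no violated set.

By minimality, each $e\in B$ has a *witness*: a violated set $W_e$ with $\delta^+(W_e)\cap B=\{e\}$. Choose the witnesses to minimize $\sum_e|W_e|\,|V\setminus W_e|$.

Then no two witnesses cross. Indeed, suppose $W_e$ and $W_f$ cross. Their intersection and their union are violated, so each is left by an arc of $B$. By (2), one of them is a witness for $e$ and the other is a witness for $f$. This replacement decreases the sum, a contradiction.

From now on we represent each witness and each raised set by its side that avoids $r$. It has type *out* if this side is the set itself, and type *in* if this side is the complement. An arc *covers* a set of type out by leaving it, and a set of type in by entering it. We write $\tau$ for a type and $\bar\tau$ for the other type.

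The represented raised sets are called *cores*. The $\tau$-cores are exactly the minimal sets among those that represent violated sets with type $\tau$. So every $\tau$-witness contains a $\tau$-core. Any two represented sets are nested or disjoint, and distinct cores of the same type are disjoint.

Arrange the cores and witnesses in a forest by inclusion. Equal sets get separate nodes, ordered in a chain with cores below witnesses. Then insert auxiliary nodes to obtain one rooted tree in which

- every core or witness has at most one child, and
- every auxiliary node has exactly two children.

The ancestor relation among cores and witnesses is unchanged, and incomparable nodes represent disjoint sets. Every $\tau$-witness has a $\tau$-core below it, so all leaves are cores.

Consider $e\in B$ with witness $W$ of type $\tau$. The arc $e$ covers at most one core of each type.

- If $e$ covers a $\tau$-core, we call it the *own core* of $W$. It shares an end of $e$ with $W$, so it lies below $W$.
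- If $e$ covers a $\bar\tau$-core, we call it the *partner* of $W$. The partner and $W$ contain opposite ends of $e$, so they are disjoint.

Charge $W$ one unit if it has an own core, and one unit if it has a partner. The total charge is $\Lambda$.

Let $T_t$ be the subtree rooted at a node $t$. We say that $t$ is

- *$\tau$-clear* if $T_t$ contains a $\tau$-core with no $\tau$-witness on the path from it to $t$, including $t$;
- *$\tau$-open* if $T_t$ contains a $\tau$-witness whose partner lies outside $T_t$.

**Lemma 3**

(a) *If a $\tau$-witness has an own core, there is no $\tau$-witness between the two. In particular, the child of the witness is $\tau$-clear.*

(b) *The child of a $\tau$-witness is not $\tau$-open.*

(c) *Let $t_1,t_2$ be the children of an auxiliary node. If a $\tau$-witness in $T_{t_1}$ has its partner in $T_{t_2}$, then $t_2$ is $\bar\tau$-clear.*

**Proof:** We use repeatedly that an arc of $B$ covers no witness but its own.

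(a) A $\tau$-witness between the two would be covered by the same arc.

(b) Suppose that a $\tau$-witness $W'$ lies below a $\tau$-witness $W$, and that the partner $C$ of $W'$ is outside $T_W$. Since $C$ is disjoint from $W'$, it is not an ancestor of $W$. So $C$ is disjoint from $W$, and the arc of $W'$ also covers $W$. This is a contradiction.

(c) Let $W'$ be the witness and $C$ its partner. A $\bar\tau$-witness on the path from $C$ to $t_2$ would contain $C$ and be disjoint from $W'$. The arc of $W'$ would then cover it. □

### 5.2 Counting on the Tree

Define the *credit* of a node by

$$\kappa(t)=\tfrac52\,(\text{number of cores in }T_t)-(\text{total charge in }T_t).$$

We must show that the root of the tree has nonnegative credit. Call $t$ *pure of type $\tau$* if all cores in $T_t$ have type $\tau$, and *mixed* otherwise.

If $T_t$ contains a $\tau$-core, let $\chi_\tau(t)$ be 1 if $t$ is $\tau$-clear and 0 otherwise. Put

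$$
\omega_\tau(t)=\begin{cases}1,& t\text{ is not }\tau\text{-open},\\ \chi_\tau(t)/2,& t\text{ is }\tau\text{-open},\end{cases}
\qquad\qquad \varphi_\tau(t)=\chi_\tau(t)+\omega_\tau(t).
$$

Thus $\varphi_\tau$ takes the following values.

| | not $\tau$-open | $\tau$-open |
|---|---|---|
| $\tau$-clear | $2$ | $3/2$ |
| not $\tau$-clear | $1$ | $0$ |

**Lemma 4** *If $t$ is pure of type $\tau$, then $\kappa(t)\ge\max\{1/2,\varphi_\tau(t)\}$. If $t$ is also $\tau$-clear, then $\kappa(t)\ge5/2$.*

**Proof:** All witnesses in $T_t$ have type $\tau$, and all their partners lie outside $T_t$. By Lemma 3(b), the witnesses in $T_t$ that have partners are pairwise incomparable. Let each of them pass its partner charge to some core below it, and let every witness pass its other charge to its own core.

By Lemma 3(a), each core receives at most one charge of each kind. So it keeps at least $1/2$ of its $5/2$ units. If $t$ is not $\tau$-open, there are no partner charges, and each core keeps at least $3/2$. If $t$ is $\tau$-clear, some core has no witness above it in $T_t$ and keeps all $5/2$. □

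**Lemma 5** *If $t$ is mixed, then $\kappa(t)\ge\varphi_{\rm in}(t)+\varphi_{\rm out}(t)$.*

**Proof:** We use induction from the leaves.

- *Case 1: $t$ is a $\tau$-core.* Its child $t'$ is pure of type $\bar\tau$. We have $\varphi_\tau(t)=2$. Also $\varphi_{\bar\tau}(t)=\varphi_{\bar\tau}(t')$, since $t$ is not the partner of any witness below it. As $\kappa(t)=\kappa(t')+5/2$, Lemma 4 gives the claim.

- *Case 2: $t$ is a $\tau$-witness.* Its child $t'$ is mixed, and $\varphi_{\bar\tau}(t)=\varphi_{\bar\tau}(t')$. By Lemma 3(b), $\varphi_\tau(t')=\chi_\tau(t')+1$.

  Let $b=1$ if $t$ has a partner, and $b=0$ otherwise. Then $\varphi_\tau(t)=1-b$. By Lemma 3(a), the charge of $t$ is at most $\chi_\tau(t')+b=\varphi_\tau(t')-\varphi_\tau(t)$. The claim follows.

In the remaining cases $t$ is auxiliary, with children $t_1,t_2$, and $\kappa(t)=\kappa(t_1)+\kappa(t_2)$.

- *Case 3: Both children are mixed.* For each type $\tau$,
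  $$\chi_\tau(t)=\chi_\tau(t_1)+\chi_\tau(t_2)-\chi_\tau(t_1)\chi_\tau(t_2).$$
  We claim that also
  $$\omega_\tau(t)\le\omega_\tau(t_1)+\omega_\tau(t_2)+\chi_{\bar\tau}(t_1)\chi_{\bar\tau}(t_2).$$
  If $t$ is $\tau$-open, this holds because $\omega_\tau\ge\chi_\tau/2$ at both children. If some child is not $\tau$-open, the right-hand side is at least 1. Otherwise both children are $\tau$-open and $t$ is not. Then both children are $\bar\tau$-clear by Lemma 3(c), and the last term equals 1.

  Adding the two relations over both types cancels the products and completes this case.

- *Case 4: $t_1$ is mixed and $t_2$ is pure of type $\tau$.* Since $T_{t_2}$ has no $\bar\tau$-core, $t$ is $\tau$-open whenever $t_1$ is. Also $\chi_{\bar\tau}(t)=\chi_{\bar\tau}(t_1)$.

  Suppose that $t_2$ is not $\tau$-clear. Then $\chi_\tau(t)=\chi_\tau(t_1)$, and by Lemma 3(c), $t$ is $\bar\tau$-open whenever $t_1$ is. So neither value of $\varphi$ increases from $t_1$ to $t$, while $\kappa(t_2)\ge0$.

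  Suppose that $t_2$ is $\tau$-clear, so that $\kappa(t_2)\ge5/2$. From $t_1$ to $t$, the value $\varphi_{\bar\tau}$ increases by at most 1. The value $\varphi_\tau$ increases by at most $3/2$: if $t_1$ is $\tau$-open then $\varphi_\tau(t)=3/2$, and otherwise $\varphi_\tau(t_1)\ge1$. So $\kappa(t_2)$ pays for both increases.

- *Case 5: $t_1$ is pure of type $\tau$ and $t_2$ is pure of type $\bar\tau$.* We apply Lemma 4 to both children.

  If both are clear for their types, then $\kappa(t)\ge5$, and the required bound is at most 4.

  If exactly one is clear, then $\kappa(t)\ge3$, and the required bound is at most $2+1$.

  If neither is clear, Lemma 3(c) shows that no witness in one subtree has its partner in the other. Then $\varphi_\tau(t)=\varphi_\tau(t_1)\le\kappa(t_1)$ and $\varphi_{\bar\tau}(t)=\varphi_{\bar\tau}(t_2)\le\kappa(t_2)$. □

**Proof of Theorem 5:** By Lemmas 4 and 5, the credit $\frac52\rho-\Lambda$ at the root of the tree is nonnegative. Lemma 1 completes the proof. □

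## 6. Future Directions

- *The lower-order term.* For odd $n\ge5$, the worst-case ratio of the algorithm of Melkonian and Tardos lies between $5/2-5/(n+1)$ and $5/2-3/n$. We do not know its exact value.

- *Going beyond the template.* By Theorem 4, a better primal-dual algorithm must use the costs when it chooses the sets to raise, or depart from Algorithm 2.1 in another way, for instance by buying arcs that are not tight. It would be interesting to know whether such an algorithm can achieve a constant factor substantially below 2.

## References

Agrawal, A., P. Klein, R. Ravi. 1995. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* **24** 440–456.

Danciu, A. C., S. Ibrahimpur. 2026. Better-than-3 approximation for 2ECSS using the primal-dual method. arXiv:2611.32924.

Edmonds, J. 1967. Optimum branchings. *J. Res. National Bureau of Standards B* **71** 233–240.

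Frank, A. 1979. Kernel systems of directed graphs. *Acta Sci. Math. (Szeged)* **41** 63–76.

Frederickson, G. N., J. JáJá. 1981. Approximation algorithms for several graph augmentation problems. *SIAM J. Comput.* **10** 270–283.

Goemans, M. X., D. P. Williamson. 1995. A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24** 296–317.

Hajiaghayi, M., C. Yun. 2026. Breaking long-standing barriers for minimum strongly connected spanning subgraphs. arXiv:2611.35563.

Melkonian, V., É. Tardos. 2005. Primal-dual-based algorithms for a directed network design problem. *INFORMS J. Comput.* **17** 159–174.

Williamson, D. P., M. X. Goemans, M. Mihail, V. V. Vazirani. 1995. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica* **15** 435–454.
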